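\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{mathptmx}
\renewcommand{\baselinestretch}{1.12}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf Bayesian Federated Inference under unmodelled heterogeneity, with optimal message lengths for logistic and Poisson regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Federated Inference (BFI) uses one message from each of several centers to approximate the analysis of their combined data. It is known to be asymptotically efficient for a fixed number of large centers if the model, including its description of the differences between centers, is correct. We construct a one-shot estimator that is asymptotically equivalent to the combined-data estimator without these conditions. The model may be misspecified in every center, and the number and sizes of the centers are arbitrary. We assume a smooth log density, moment bounds, a known compact parameter set of fixed dimension, and a well separated interior maximum of the expected combined log likelihood. The messages are longer than those of BFI, and we determine how long they have to be when the centers have a common size $m\to\infty$. For logistic regression with $d\ge2$ covariates whose tails decay like $\exp(-|x|^\alpha)$, the optimal number of bits per center has order $(\log m)^{d+1+(d-1)/\alpha}$. For Poisson regression with bounded covariates it has order $(\log m)^{d+1}/(\log\log m)^d$, and we find the exact constant. The lower bounds apply to all one-shot protocols, for any number $L\ge 2$ of centers. Proofs are collected in the appendices.
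\end{abstract}

\section{Introduction}

A regression model can be estimated more precisely from the data of several medical centers than from the data of one. Patient records usually have to stay where they were collected, however, and every request for a new local computation takes time. One therefore wants a method in which each center sends a single summary, from which a server obtains the result that an analysis of all records would have given.

Bayesian Federated Inference (BFI) \cite{Jonker1} is such a method. A center reports its maximum a posteriori (MAP) estimate and the curvature of its log posterior at that point, and the server adds up the resulting quadratic approximations. Jonker, Pazira and Coolen \cite{Jonker2} proved that this estimator has the same Gaussian limit as the combined-data MAP estimator, both for homogeneous centers and in the presence of center-specific parameters. Their proof needs a correctly specified model, a fixed number $L$ of centers, and large local samples with invertible local information matrices. For clustered centers they expect the same conclusion, but do not prove it. Correct specification is an essential condition. In their own example, a model that omits the differences between hospitals gives a BFI intercept of $0.522$, against $0.332$ (standard deviation $0.066$) for the combined data.

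Several related methods are available. Averaging of local estimates \cite{Zhang} and surrogate likelihoods \cite{Jordan} were developed for identically distributed data. Duan et al.\ \cite{Duan} and Gu and Chen \cite{Gu} allow center-specific nuisance parameters; with a bias correction, the latter authors reach $L=o(n^{2/3})$ centers for a total sample size $n$. Recently, Montagnani et al.\ \cite{Montagnani} added third derivatives to the BFI message. In all this work the centers have a common value of the target parameter, so that each local estimate is close to the combined one. If the heterogeneity is not modelled correctly, a center no longer knows at which parameter value its likelihood will be needed.

The closest earlier method that does not face this difficulty is PASS-GLM of Huggins et al.\ \cite{Huggins}. It replaces the log likelihood of a generalized linear model (GLM) by one polynomial in the linear predictor, so that moments of the data become approximately sufficient. For $d$ bounded covariates, a degree of order $\log n$ leads to messages of $O((\log n)^{d+1})$ bits. Approximations of the whole local loss function are also used by Salehkaleybar et al.\ \cite{Saleh}, for identically distributed data. On the side of impossibility, Arjevani and Shamir \cite{Arjevani} showed that minimizing a sum of quadratics in one round takes order $d^2$ bits, and Munteanu et al.\ \cite{Munteanu} showed that worst-case logistic data have no short summary with a small relative error at all parameter values. These bounds do not tell us how the message length must grow with the sample size in a regular low-dimensional problem.

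In this paper we extend the efficiency theorem of \cite{Jonker2} to misspecified models, by means of a modified estimator, and we determine the price of this extension. The estimator, called series BFI (SBFI), uses randomly rounded coefficients of a series expansion of the local log likelihood. Under smoothness and moment conditions, and for a compact parameter set, we prove the following.
\begin{enumerate}
\item If the combined problem is regular and of fixed dimension, SBFI differs from the combined-data MAP estimator by $o_P(n^{-1/2})$. No condition is placed on the number or sizes of the centers, on local identifiability, or on the correctness of the model. Clustered centers and center-level covariates are included (Theorem \ref{th:map}).
\item The whole combined posterior is recovered, with a finite-sample bound that holds for every prior (Theorem \ref{th:post}).
\item For $L\ge2$ centers of equal size $m\to\infty$, SBFI has the optimal message length among all one-shot protocols in two standard models. For logistic regression with $d\ge2$ covariates with tails $\exp(-|x|^\alpha)$ this length has order $(\log m)^{d+1+(d-1)/\alpha}$. For Poisson regression with bounded covariates the optimality includes the constant (Theorem \ref{th:opt}).
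\end{enumerate}

Some ingredients have a history. Approximate sufficient statistics come from \cite{Huggins}, and for bounded covariates with $\log n$ of order $\log m$ our upper bounds are essentially obtainable by that method. Unbiased rounding followed by variable-length coding is standard in distributed mean estimation \cite{Suresh}; here it replaces $\log n$ by $\log m$. The rates for bounded covariates have the form of the metric entropies of analytic and entire functions \cite{KT}. In our lower bound some centers hold a table and the others select an entry, as in \cite{Arjevani}. Spherical harmonics were used for lower bounds on sums of ridge functions in \cite{BLM,LLW}. The new parts are the lower bounds, which are uniform in $L$, and the exponent for unbounded covariates. For the latter, the usual approximation by a single polynomial has degree of order $(\log n)^{1+1/\alpha}$ and gives the exponent $d+1+d/\alpha$, which is not optimal.

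Section \ref{sec:frame} defines the estimator. Section \ref{sec:het} describes its behaviour under heterogeneity, and Section \ref{sec:perf} compares its message length with that of all other one-shot methods. Section \ref{sec:disc} discusses the limitations. Appendix I derives the expansions and the message lengths, Appendix II contains the theory of the estimator, and Appendix III proves the lower bounds.

\section{The series BFI framework}\label{sec:frame}

Center $\ell=1,\dots,L$ has $n_\ell\ge1$ observations $Z_{\ell i}=(X_{\ell i},Y_{\ell i})$ with distribution $Q_\ell$. All observations are independent, and $\bD$ denotes their union. Write $n=\sum_\ell n_\ell$ and $m=n/L$. The sample sizes are known to the server. The distributions belong to a fixed class $\cQ$ and are otherwise unrelated. In asymptotic statements $L$, $n_\ell$ and $Q_\ell$ may depend on $n$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm of a vector or the sum of the entries of a multi-index. Positive constants $c,C$ may change from line to line. They may depend on the model and its dimensions, but never on $L$ or the sample sizes.

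The analyst uses a regression model $p(y|x,\vartheta)$, with $\vartheta$ in a compact box $\Omega\subset\R^r$. We do not assume that any $Q_\ell$ follows this model. Let $f(z,\vartheta)$ be $\log p(y|x,\vartheta)$, up to a term that does not depend on $\vartheta$. In the model for the combined data, center $\ell$ has parameter
\[
\vartheta_\ell=P_\ell\theta,\qquad \theta\in\Theta\subset\R^p .
\]
Here $\Theta$ is a fixed compact convex set, and the $P_\ell$ are known matrices of uniformly bounded norm with $P_\ell\Theta\subset\Omega$. For a zero-mean Gaussian prior with fixed inverse covariance matrix $\Lambda$, the combined-data MAP estimator $\widehat\theta$ maximizes
\[
\cL_n(\theta)=\sum_{\ell=1}^L\sum_{i=1}^{n_\ell}f(Z_{\ell i},P_\ell\theta)-\tfrac12\theta^t\Lambda\theta
\]
over $\Theta$. We replace the quadratic expansion of BFI by an expansion that is valid on all of $\Omega$.

\medskip\noindent{\bf Assumption A.} {\it For every $Q\in\cQ$ and $Q$-almost every $z$,
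\[
f(z,\vartheta)=\sum_{j}a_j(z)\,\varphi_j(\vartheta),\qquad\vartheta\in\Omega,
\]
for countably many known functions $a_j$ and $\varphi_j$. The $\varphi_j$ and their partial derivatives up to order three are continuous and bounded by $1$ on $\Omega$. There are known numbers $\gamma_j>0$ such that}
\[
\sup_{Q\in\cQ}\E_Q|a_j(Z)|\le\gamma_j,\qquad \sum_j\gamma_j^{1/2}<\infty,\qquad \sup_{Q\in\cQ}\E_Q\Big(\sum_j|a_j(Z)|\Big)^3<\infty .
\]

Let $\cN(t)=\#\{j:\gamma_j\ge e^{-t}\}$. We say that the expansion has \emph{exponent} $D$ if $\cN(t)=O(t^D)$ as $t\to\infty$. In the logistic and Poisson models we have $x\in\R^d$, $\vartheta=(\vartheta_0,\beta)$ and
\[
f(z,\vartheta)=y\eta-\psi(\eta),\qquad \eta=\vartheta_0+\beta^tx,
\]
with $\psi(\eta)=\log(1+e^\eta)$ and $\psi(\eta)=e^\eta$, respectively.

\begin{proposition}\label{pr:exp}
Assumption A holds in each of the following cases. In (a) and (b), $F$ is a function with $\sup_{\cQ}\E_QF(Z)^3<\infty$.
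\begin{enumerate}
\item[(a)] On a fixed open neighbourhood of $\Omega$, the function $f(z,\cdot)$ and its derivatives up to order $2r+4$ are continuous and bounded by $F(z)$.
\item[(b)] On a fixed complex neighbourhood of $\Omega$, the function $f(z,\cdot)$ is holomorphic and bounded by $F(z)$. The expansion then has exponent $r$.
\item[(c)] The model is logistic, $d\ge2$, and $\sup_{\cQ}\E_Q\exp(c|X|^\alpha)<\infty$ for some $c,\alpha>0$. The expansion has exponent $d+(d-1)/\alpha$. For uniformly bounded covariates and $d\ge1$ it has exponent $d$.
\item[(d)] The model is Poisson, the covariates are uniformly bounded, and $\sup_{\cQ}\E_QY^3<\infty$. Then $\cN(t)=(1+o(1))(t/\log t)^d/d!$.
\end{enumerate}
\end{proposition}

The expansions are constructed in Appendix I.A. In case (c) the covariate space is divided into long, thin cells that point towards the origin, and the $a_j$ are monomials restricted to these cells.

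The centers agree on a mesh $\Delta>0$. With independent uniform variables $U_{\ell j}$ on $(0,1)$, center $\ell$ forms
\begin{equation}\label{eq:round}
S_{\ell j}=\sum_{i=1}^{n_\ell}a_j(Z_{\ell i}),\qquad K_{\ell j}=\big\lfloor S_{\ell j}/\Delta+U_{\ell j}\big\rfloor ,
\end{equation}
and sends the integers $K_{\ell j}$. Almost surely only finitely many of them are nonzero. The SBFI estimator $\widetilde\theta$ maximizes
\[
\widetilde\cL_n(\theta)=\Delta\sum_{\ell=1}^L\sum_jK_{\ell j}\,\varphi_j(P_\ell\theta)-\tfrac12\theta^t\Lambda\theta
\]
over $\Theta$. Given the data, $\widetilde\cL_n$ is exactly unbiased for $\cL_n$, so no systematic error accumulates over the centers. Accuracy and message length are governed by the two functions
\[
V(u)=\sum_j\min\{1,(u\gamma_j)^{1/2}\},\qquad H(u)=\sum_j\max\{0,\log(u\gamma_j)\}.
\]

\section{Heterogeneity across centers}\label{sec:het}

\subsection{Heterogeneity that is included in the model}

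The homogeneous model has $P_\ell=I$. For center-specific or cluster-specific intercepts, slopes or nuisance parameters, $P_\ell$ selects the shared coordinates of $\theta$ and those that belong to the center or its cluster. For a bounded center-level covariate $v_\ell$, the first coordinate of $P_\ell\theta$ is $\theta_1+\theta_2v_\ell$. Differences in the covariate distributions need no parameter. Thus the six types of heterogeneity in \cite[Section 3]{Jonker2} fit in our framework, as long as the total dimension $p$ is fixed. The message \eqref{eq:round} does not depend on $P_\ell$, so the server can fit several of these models without contacting the centers again.

\subsection{Heterogeneity that is not included in the model}

Consider a logistic model with only a common intercept, and two equally large centers with prevalences $0.5$ and $0.9$. The combined-data estimator converges to $\log(7/3)\approx0.85$. BFI averages the local log odds with weights proportional to $0.25$ and $0.09$, and converges to $(9/34)\log9\approx0.58$. This discrepancy does not decrease with the sample size.

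In general, the combined analysis estimates the maximizer of
\[
M_n(\theta)=\sum_{\ell=1}^L\frac{n_\ell}{n}\,\E_{Q_\ell}f(Z,P_\ell\theta).
\]
We ask only that this combined problem is regular.

\medskip\noindent{\bf Assumption B.} {\it There is a $c>0$ such that, for all large $n$, the set $\Theta$ contains the ball of radius $c$ around a point $\theta_n^*$, and $M_n(\theta)\le M_n(\theta^*_n)-c|\theta-\theta^*_n|^2$ for all $\theta\in\Theta$.}

\subsection{Asymptotic performance of the SBFI estimator under heterogeneity}

Let $\widehat A=-\nabla^2\cL_n(\widehat\theta)$ and $\widetilde A=-\nabla^2\widetilde\cL_n(\widetilde\theta)$, and define
\[
J_n=-\nabla^2M_n(\theta^*_n),\qquad
\Sigma_n=\sum_{\ell=1}^L\frac{n_\ell}{n}P_\ell^t\Cov_{Q_\ell}\big(\nabla_\vartheta f(Z,P_\ell\theta_n^*)\big)P_\ell .
\]

\begin{theorem}\label{th:map}
Let Assumptions A and B hold, let $n\to\infty$ with arbitrary $L$ and $n_1,\dots,n_L$, and choose $\Delta=\Delta_n$ such that
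\begin{equation}\label{eq:mesh}
\Delta^2V(m/\Delta)=o(m).
\end{equation}
Then
\[
\sqrt n\,\big(\widetilde\theta-\widehat\theta\big)\to0\qquad\mbox{and}\qquad n^{-1}\big(\widetilde A-\widehat A\big)\to0\qquad\mbox{in probability}.
\]
If moreover $J_n\to J$ and $\Sigma_n\to\Sigma$, then $\sqrt n(\widetilde\theta-\theta^*_n)\leadsto N(0,J^{-1}\Sigma J^{-1})$.
\end{theorem}

The proof is in Appendix II.A. Condition \eqref{eq:mesh} can always be met: since $V(u)\le C\sqrt u$, it holds whenever $\Delta^3=o(m)$. In particular, $\Delta=1$ works if $L=o(n)$, and any sequence $\Delta_n\to0$ works for all $L\le n$.

Suppose that the model is correct, with true parameter $\theta_0\in\Theta$, and that the usual information identity holds. Then $\theta_n^*=\theta_0$ and $\Sigma=J$, and the limit is the efficient law $N(0,J^{-1})$. This is the conclusion of \cite[Appendix III]{Jonker2}. For SBFI it also holds for clustered centers, for center-level covariates, and for centers that are too small to fit the model.

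\subsection{The posterior distribution for finite samples}

The next result does not need Assumption B or a fixed total dimension. Let $\pi$ be any prior probability for $(\vartheta_1,\dots,\vartheta_L)$ on $\Omega^L$, for instance a hierarchical prior with random center effects. Let $\pi_{\bD}$ be the posterior for the combined data. Let $\widetilde\pi$ be the posterior obtained when the log likelihood of center $\ell$ is replaced by $\Delta\sum_jK_{\ell j}\varphi_j(\vartheta_\ell)$.

\begin{theorem}\label{th:post}
Under Assumption A, for all sample sizes, every prior $\pi$ and every $\Delta\le1$, the Kullback--Leibler divergence satisfies
\[
\E\,\mathrm{KL}(\pi_{\bD}\,\|\,\widetilde\pi)\le L\Delta^2V(m/\Delta).
\]
For $\Delta=1/n$ the right-hand side is at most $Cn^{-1/2}$.
\end{theorem}

The proof is in Appendix II.B.

\section{Performance in terms of message length}\label{sec:perf}

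\subsection{The length of the SBFI messages}

In a \emph{one-shot protocol} every center sends one word from a prefix-free binary code, and the server computes an estimator $T$ from these words. A word may depend on the local data and on private randomness. The words, the codes and the estimator may also depend on shared randomness that is independent of the data. Let $b_\ell$ be the supremum over $Q_\ell\in\cQ$ of the expected length of the word of center $\ell$. The \emph{cost} of the protocol is $b=L^{-1}\sum_\ell b_\ell$.

\begin{proposition}\label{pr:cost}
Under Assumption A the SBFI messages can be encoded at cost
\[
b\le1+\frac{H(m/\Delta)+3V(m/\Delta)}{\log2}.
\]
For an expansion with exponent $D$ we have $V(u)=O((\log u)^D)$ and $H(u)=O((\log u)^{D+1})$ as $u\to\infty$.
\end{proposition}

This is proved in Appendix I.B. With exponent $D$ and $L=o(n)$, the conclusion of Theorem \ref{th:map} therefore costs $O((\log m)^{D+1})$ bits per center, however many centers there are. The bound $Cn^{-1/2}$ in Theorem \ref{th:post} costs $O((\log n)^{D+1})$ bits.

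\subsection{Comparison with all one-shot estimators}

We now take $P_\ell=I$, $\Theta=\Omega=[-1,1]^{d+1}$ and $n_1=\dots=n_L=m$. We let $m\to\infty$, while $L=L(m)\ge2$ is arbitrary. The classes of local distributions are
\begin{align*}
\cQ_\alpha&=\{Q:\ Y\in\{0,1\},\ \E_Q\exp(|X|^\alpha)\le4\},\qquad 0<\alpha<\infty,\\
\cQ_\infty&=\{Q:\ Y\in\{0,1\},\ |X|\le1\},\\
\cQ_{\rm P}&=\{Q:\ Y\in\{0,1,2,\dots\},\ |X|\le1,\ \E_QY^3\le10\}.
\end{align*}
A sequence of protocols is called \emph{valid} for a class if $\sqrt n(T-\widehat\theta)\to0$ in probability for every array $(Q_\ell)$ from that class that satisfies Assumption B.

\begin{theorem}\label{th:opt}
In this setting the following holds.
\begin{enumerate}
\item[(a)] Consider logistic regression and the class $\cQ_\alpha$, where $d\ge2$ and $0<\alpha<\infty$, or $d\ge1$ and $\alpha=\infty$. SBFI with $\Delta=1$ is valid and has cost at most $C(\log m)^{d+1+(d-1)/\alpha}$. Every valid sequence of protocols has, for all large $m$, cost
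\[
b\ge c\,(\log m)^{d+1+(d-1)/\alpha}.
\]
The constants depend on $d$ and $\alpha$ only.
\item[(b)] Consider Poisson regression and the class $\cQ_{\rm P}$, with $d\ge1$, and put
\[
b^*(m)=\frac{1}{2^{d+1}(d+1)!\,\log2}\cdot\frac{(\log m)^{d+1}}{(\log\log m)^d}.
\]
SBFI with $\Delta=\sqrt m/(\log m)^d$ is valid and has cost at most $(1+o(1))b^*(m)$. Every valid sequence of protocols has cost at least $(1-o(1))b^*(m)$.
\end{enumerate}
Both lower bounds remain true if one requires only that $\sqrt n(T-\theta_n^*)=O_P(1)$, and only for arrays satisfying Assumption B in which every center follows the GLM exactly, with its own parameter in $\Theta$.
\end{theorem}

The upper bounds are derived in Appendix I.B and the lower bounds in Appendix III. For covariates with Gaussian tails, the optimal cost in (a) has order $(\log m)^{(3d+1)/2}$.

Since BFI sends a fixed number of real numbers, one might try to make it robust by adding a few more, such as derivatives of some fixed order. The theorem excludes this in both models: no fixed number of summaries with $O(\log m)$ digits each is enough, however they are chosen and combined. By the last statement, this remains so when the model fits perfectly within every center.

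\section{Discussion}\label{sec:disc}

One round of communication suffices to recover the combined analysis, also when the differences between the centers are not described correctly. The price is that a center must describe its likelihood on the whole parameter set. For logistic and Poisson regression we have determined this price. It depends on the size of the centers and not on their number, and in the logistic model it also depends on the tails of the covariates.

The results have limitations. The box $\Omega$ must be fixed in advance. The number of coefficients grows quickly with the dimension, so the method is meant for small models, and we have not studied its numerical behaviour. Under misspecification the SBFI posterior inherits the possible miscalibration of the combined posterior; sandwich standard errors would need additional summaries. We give no privacy guarantee, and the moments of a sparsely populated cell can be informative about individuals. Finally, Theorem \ref{th:opt} concerns centers of equal size. It leaves open the exact constant for logistic regression and the optimal cost for covariates with polynomial tails.

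\section*{Appendix I: Series expansions and message lengths}

\subsection*{Appendix I.A: Proof of Proposition \ref{pr:exp}}

In each case we divide the basis functions by a bound on their derivatives of order $0$ to $3$, and multiply the coefficients by the same bound. Polynomial growth of $\cN$ implies $\sum_j\gamma_j^{1/2}<\infty$.

\medskip\noindent{\bf Case (a).} Multiply $f(z,\cdot)$ by a fixed smooth function that equals $1$ on $\Omega$ and has compact support in the neighbourhood. Expand the product in a real Fourier series on a cube that contains this support. Integration by parts bounds the coefficients at frequency $\nu\in\mathbb Z^r$ by $CF(z)(1+|\nu|)^{-2r-4}$. The derivatives of the basis functions up to order three are bounded by $C(1+|\nu|)^3$. So we may take $\gamma_\nu=C(1+|\nu|)^{-2r-1}$, whose square roots are summable, and $\sum_\nu|a_\nu|\le CF$.

\medskip\noindent{\bf Case (b).} After rescaling $\Omega$ to $[-1,1]^r$, the neighbourhood contains a product of closed Bernstein ellipses with some parameter $\varrho>1$. The tensor Chebyshev coefficients are bounded by $2^rF(z)\varrho^{-|\nu|}$; apply \cite[Theorem 8.1]{Trefethen} in each coordinate. By Markov's inequality for polynomials, the derivatives of the basis functions up to order three are bounded by $C(1+|\nu|)^6$. Hence $\gamma_\nu=C\varrho^{-|\nu|/2}$ works, and $\cN(t)=O(t^r)$.

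\medskip\noindent{\bf Case (c).} The term $y\eta$ contributes $d+1$ terms to the series. It remains to expand $\psi(\eta)$. The poles of $\psi'(\eta)=1/(1+e^{-\eta})$ are the odd multiples of $\mathrm{i}\pi$. They have distance more than $1$ from the star-shaped set
\[
W=\{\eta\in\mathbb C:\ |\mathrm{Im}\,\eta|\le|\mathrm{Re}\,\eta|+1\}.
\]
Thus $\psi$ extends holomorphically to a neighbourhood of $W$. On $W$ its first three derivatives are bounded, and $|\psi(\eta)|\le C(1+|\eta|)$.

Let $B\ge1$ bound $|\vartheta_0|+d|\beta|$ on $\Omega$, and put $\epsilon=1/(3B)$. We cover $\R^d$ by boxes $\{x_0+Gv:\max_i|v_i|\le1/2\}$. The closed unit ball is covered by finitely many boxes with $G=\epsilon I$. For the shell $2^k<|x|\le2^{k+1}$, $k\ge0$, take the centers $x_0=su$. Here $u$ runs through an $\epsilon2^{-k}/8$-net of the unit sphere with $O(2^{k(d-1)})$ points, and $s$ through an $\epsilon2^k/4$-net of $[2^k,2^{k+1}]$ with $O(1)$ points. The first column of $G$ is $\epsilon x_0$, and the other columns are $\epsilon$ times an orthonormal basis of $u^\perp$.

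These boxes cover the shell. Indeed, for $x$ in the shell and the nearest $u$ and $s$, the component of $x$ orthogonal to $u$ has length at most $\epsilon/4$, and $|u^tx-s|\le\epsilon/4+\epsilon2^k/4\le\epsilon s/2$. We partition the ball and each shell into measurable cells, each contained in its own box.

Now let $v$ be complex with $\max_i|v_i|\le1$, and let $\eta=\vartheta_0+\beta^t(x_0+Gv)$ with $\vartheta\in\Omega$. For a box of the unit ball, $|\mathrm{Im}\,\eta|\le1$. For a box of a shell,
\[
|\mathrm{Im}\,\eta|\le\epsilon|\beta^tx_0|+\epsilon B,\qquad|\mathrm{Re}\,\eta|\ge\tfrac12|\beta^tx_0|-B,
\]
so that $|\mathrm{Im}\,\eta|\le2\epsilon|\mathrm{Re}\,\eta|+3\epsilon B$. In both cases $\eta\in W$. Therefore $\psi(\eta)$ and its $\vartheta$-derivatives up to order three are holomorphic in $v$ and bounded by $C8^k$ on the closed unit polydisc, where $k=0$ for the ball. By Cauchy's estimates,
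\[
\psi(\eta)=C8^k\sum_{\nu\in\mathbb N_0^d}v^\nu\varphi_{\mathrm{cell},\nu}(\vartheta),
\]
with functions $\varphi_{\mathrm{cell},\nu}$ as required in Assumption A. The corresponding coefficient is
\[
a_{\mathrm{cell},\nu}(z)=-C8^k\,1\{x\in\mathrm{cell}\}\,\big(G^{-1}(x-x_0)\big)^\nu .
\]
It is bounded by $C8^k2^{-|\nu|}$, so $\sum_j|a_j(z)|\le C(1+|x|)^3$, which has uniformly bounded moments. Shell $k$ has probability at most $C\exp(-c2^{k\alpha})$. After adjusting the constants we may thus take
\[
\gamma_{\mathrm{cell},\nu}=C\,2^{-|\nu|}\exp(-c2^{k\alpha}).
\]
For large $t$, this is at least $e^{-t}$ only if $|\nu|\le Ct$ and $2^k\le Ct^{1/\alpha}$. For $d\ge2$ it follows that
\[
\cN(t)\le Ct^d\sum_{k:\,2^k\le Ct^{1/\alpha}}2^{k(d-1)}=O\big(t^{d+(d-1)/\alpha}\big).
\]
For bounded covariates only finitely many cells are needed, and $\cN(t)=O(t^d)$.

\medskip\noindent{\bf Case (d).} Again $y\eta$ contributes $d+1$ terms. In the expansion $e^\eta=\sum_\nu x^\nu e^{\vartheta_0}\beta^\nu/\nu!$ we use $1/\nu!\le d^{|\nu|}/|\nu|!$ and obtain $|a_\nu|\le\gamma_\nu=C^{1+|\nu|}/|\nu|!$. By Stirling's formula, for large $t$ the inequality $\gamma_\nu\ge e^{-t}$ holds up to a degree $|\nu|=(1+o(1))t/\log t$. The number of multi-indices of degree at most $k$ is $(1+o(1))k^d/d!$. \qed

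\subsection*{Appendix I.B: Proof of Proposition \ref{pr:cost} and of the upper bounds in Theorem \ref{th:opt}}

Write $\varepsilon_{\ell j}=\Delta K_{\ell j}-S_{\ell j}$. Given $\bD$, these errors are independent, and
\begin{equation}\label{eq:err}
\E(\varepsilon_{\ell j}|\bD)=0,\qquad|\varepsilon_{\ell j}|\le\Delta,\qquad
\E(\varepsilon_{\ell j}^2|\bD)\le\min\{\Delta^2,\Delta|S_{\ell j}|\},\qquad
\E(\Delta|K_{\ell j}|\,|\,\bD)=|S_{\ell j}| .
\end{equation}
The last identity holds because rounding never reverses a sign. Hence $\E|K_{\ell j}|\le u_j:=n_\ell\gamma_j/\Delta$. As $\sum_ju_j<\infty$, only finitely many $K_{\ell j}$ are nonzero.

The function $q_j(k)=(1+2u_j)^{-1}\{u_j/(1+u_j)\}^{|k|}$ is a probability mass function on $\mathbb Z$. The product $q=\prod_jq_j$ gives positive mass to every integer sequence with finite support. By Kraft's inequality there is a prefix-free code for these sequences with lengths $\lceil-\log_2q\rceil$. Its expected length is at most $1+\sum_jh(u_j)/\log2$, where
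\[
h(u)=\log(1+2u)+u\log(1+1/u)\le\max\{0,\log u\}+3\min\{1,\sqrt u\}.
\]
The function $h$ is concave, so averaging over the centers gives the bound on $b$. The orders of $H$ and $V$ follow from the identities
\begin{equation}\label{eq:HV}
H(u)=\int_{-\infty}^{\log u}\cN(t)\,dt,\qquad V(u)=\frac12\int_0^\infty e^{-s/2}\,\cN(\log u+s)\,ds,
\end{equation}
which are checked term by term. This proves Proposition \ref{pr:cost}.

The upper bound in Theorem \ref{th:opt}(a) now follows from Proposition \ref{pr:exp}(c) and Theorem \ref{th:map}. In part (b) we have $\log(m/\Delta)=(\frac12+o(1))\log m$ and $V(m/\Delta)=O((\log m)^d)$, so \eqref{eq:mesh} holds. By Proposition \ref{pr:exp}(d) and \eqref{eq:HV},
\[
H(u)=(1+o(1))\frac{(\log u)^{d+1}}{(d+1)!\,(\log\log u)^d},
\]
which gives the cost $(1+o(1))b^*(m)$. \qed

\section*{Appendix II: Theory of the SBFI estimator}

By \eqref{eq:err} and the concavity of $u\mapsto\min\{1,u\}$,
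\begin{equation}\label{eq:vn}
v_n:=\sum_{\ell,j}\E\varepsilon_{\ell j}^2\le\Delta^2\sum_{\ell,j}\min\{1,n_\ell\gamma_j/\Delta\}\le L\Delta^2V(m/\Delta).
\end{equation}

\subsection*{Appendix II.A: Proof of Theorem \ref{th:map}}

By \eqref{eq:mesh} and \eqref{eq:vn}, $v_n=o(n)$. At any nonrandom $\theta$, the difference
\[
\widetilde\cL_n(\theta)-\cL_n(\theta)=\sum_{\ell,j}\varepsilon_{\ell j}\varphi_j(P_\ell\theta)
\]
and its partial derivatives up to order two have mean zero and variance at most $Cv_n$. By Assumption A and independence, $n^{-1}\cL_n-M_n$ and its derivatives up to order two have mean square $O(1/n)$ at every $\theta$. So $n^{-1}\widetilde\cL_n-M_n$ and these derivatives tend to zero in probability at every point.

All derivatives of $M_n$ up to order three are bounded on $\Theta$. Those of $n^{-1}\widetilde\cL_n$ are bounded by $Cn^{-1}(1+\Delta\sum_{\ell,j}|K_{\ell j}|)$, which has bounded expectation by \eqref{eq:err}. Covering $\Theta$ by finitely many small balls, we conclude that
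\[
\sup_\Theta|n^{-1}\widetilde\cL_n-M_n|+\sup_\Theta\|n^{-1}\nabla^2\widetilde\cL_n-\nabla^2M_n\|\to0\quad\mbox{in probability.}
\]
Assumption B now gives $\widetilde\theta-\theta^*_n\to0$ in probability. It also gives $\nabla M_n(\theta_n^*)=0$ and $J_n\succeq2cI$. Hence $n^{-1}\widetilde A=J_n+o_P(1)$. With probability tending to one $\widetilde\theta$ is an interior point, and then
\[
0=\nabla\widetilde\cL_n(\theta_n^*)-n\big(J_n+o_P(1)\big)(\widetilde\theta-\theta_n^*).
\]
The vector $\zeta_n=n^{-1/2}\sum_{\ell,i}P_\ell^t\nabla_\vartheta f(Z_{\ell i},P_\ell\theta^*_n)$ has mean zero and bounded covariance matrix $\Sigma_n$. Since $v_n=o(n)$, we have $n^{-1/2}\nabla\widetilde\cL_n(\theta_n^*)=\zeta_n+o_P(1)$. Therefore
\begin{equation}\label{eq:lin}
\sqrt n(\widetilde\theta-\theta^*_n)=J_n^{-1}\zeta_n+o_P(1).
\end{equation}
The same argument without rounding gives \eqref{eq:lin} for $\widehat\theta$, and $n^{-1}\widehat A=J_n+o_P(1)$. Subtraction proves the first statement. The summands of $\zeta_n$ are independent with uniformly bounded third moments. Lyapunov's central limit theorem, applied after centering them, proves the second. \qed

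\subsection*{Appendix II.B: Proof of Theorem \ref{th:post}}

Put $\mathcal E=\sum_{\ell,j}\varepsilon_{\ell j}\varphi_j(\vartheta_\ell)$, a function on $\Omega^L$. The density of $\widetilde\pi$ with respect to $\pi_{\bD}$ is proportional to $e^{\mathcal E}$, so
\[
\mathrm{KL}(\pi_{\bD}\|\widetilde\pi)=\log\int e^{\mathcal E}\,d\pi_{\bD}-\int\mathcal E\,d\pi_{\bD}.
\]
Given $\bD$, the second term has mean zero; here Fubini's theorem applies because $\E(|\varepsilon_{\ell j}|\,|\,\bD)\le2|S_{\ell j}|$. For $|x|\le1$ we have $e^x\le1+x+x^2$. Together with \eqref{eq:err}, independence and Fatou's lemma this gives
\[
\E(e^{\mathcal E}|\bD)\le\exp\Big\{\sum_{\ell,j}\E(\varepsilon_{\ell j}^2|\bD)\Big\}
\]
at every point of $\Omega^L$. By Jensen's inequality the expected divergence is at most $v_n$, and \eqref{eq:vn} applies. For $\Delta=1/n$ the bound is at most $CLn^{-2}\sqrt{mn}=C\sqrt L/n\le Cn^{-1/2}$. \qed

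\section*{Appendix III: Lower bounds for one-shot protocols}

By \eqref{eq:lin} for $\widehat\theta$, a valid sequence of protocols satisfies the weaker requirement at the end of Theorem \ref{th:opt}. From now on we assume only that requirement.

\subsection*{Appendix III.A: Reduction to a family of covariate distributions}

Fix $\delta\in(0,1/20]$. Put $R=1$ for the classes $\cQ_\infty$ and $\cQ_{\rm P}$, and $R=(3\delta\log m)^{1/\alpha}$ for $\cQ_\alpha$ with $\alpha<\infty$. Let $\mu_1,\dots,\mu_N$ be signed measures on $\{|x|\le R\}$, each with total mass $0$ and total variation $1$. For $\tau\in\R^N$ and $\theta=(\vartheta_0,\beta)$ define
\[
g_\tau(\theta)=\sum_{i=1}^N\tau_i\int x\,\big\{\psi'(0)-\psi'(\vartheta_0+\beta^tx)\big\}\,\mu_i(dx).
\]
If the outcomes follow the model with parameter $0$, this is the change in the expected score for $\beta$ when $\sum_i\tau_i\mu_i$ is added to the covariate distribution. Let $\Theta_0=\{(0,\beta):|\beta|\le1/10\}$ and $\|g\|=\sup_{\Theta_0}|g|$.

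\begin{lemma}\label{le:red}
Suppose that for all large $m$ there are such measures, with $N\le(\log m)^C$, and numbers $s_i>0$ such that for all $\tau\in\R^N$
\begin{enumerate}
\item[(i)] $\|g_\tau\|\ge\max_is_i|\tau_i|$;
\item[(ii)] $|g_\tau(\theta')-g_\tau(\theta)|\le m^\delta\|g_\tau\|\,|\theta'-\theta|$ whenever $\theta\in\Theta_0$ and $|\theta'-\theta|\le1/2$.
\end{enumerate}
Then, for all large $m$,
\begin{equation}\label{eq:low}
b\log2\ge\sum_{i=1}^N\log(s_i\sqrt m)-6\delta N\log m .
\end{equation}
\end{lemma}

We use the Kolmogorov--Rogozin inequality \cite{Rogozin}. Let $\xi_\ell$ be independent real variables, $0<a\le\lambda$, and $q_\ell=\sup_tP(t\le\xi_\ell\le t+a)$. Then, with an absolute constant $C$,
\begin{equation}\label{eq:KR}
\sup_tP\Big(t\le\sum_\ell\xi_\ell\le t+\lambda\Big)\le C\,\frac\lambda a\,\Big(\sum_\ell(1-q_\ell)\Big)^{-1/2}.
\end{equation}

\begin{proof}
Throughout, $m$ is large, $\rho=m^{-3\delta}$ and $a=m^{\delta-1/2}$. Shannon entropy is denoted by $\Ent$.

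\emph{Step 1: evaluation points.} By (i), the functions $g_\tau$ form a space of dimension $N$. Choose $\theta_1,\dots,\theta_N\in\Theta_0$ and unit vectors $e_1,\dots,e_N\in\R^d$ that maximize the absolute determinant of the linear map $\tau\mapsto(e_k^tg_\tau(\theta_k))_{k\le N}$. The maximum is positive. By Cramer's rule, every functional $\tau\mapsto e^tg_\tau(\theta)$ with $|e|=1$ and $\theta\in\Theta_0$ is a combination of these $N$ functionals with coefficients in $[-1,1]$. So $\|g_\tau\|\le N\max_k|e_k^tg_\tau(\theta_k)|$. With (ii) it follows that
\begin{equation}\label{eq:norming}
\max_k|e_k^tg_\tau(\theta_k')|\ge\frac{\|g_\tau\|}{2N}\qquad\mbox{whenever }\max_k|\theta_k'-\theta_k|\le m^{-2\delta}.
\end{equation}

\emph{Step 2: the first group of centers.} Let $L_1=\lfloor L/2\rfloor$, and number the centers so that $b_1,\dots,b_{L_1}$ are the smallest costs. Their average is at most $b$. Let $G_0$ be uniform on the set consisting of the origin and the $d$ coordinate unit vectors. For $\ell\le L_1$, draw $\tau^{(\ell)}$ independently and uniformly from a maximal grid in $[-1,1]^N$ with spacing $m^{5\delta-1/2}/s_i$ in coordinate $i$. Then
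\begin{equation}\label{eq:ent}
\Ent(\tau^{(\ell)})\ge\sum_i\log(s_i\sqrt m)-5\delta N\log m .
\end{equation}
Center $\ell$ has the covariate distribution
\[
(1-\rho)G_0+\frac\rho N\sum_{i=1}^N\big(|\mu_i|+\tau_i^{(\ell)}\mu_i\big),
\]
which is a probability measure, and its outcomes follow the model with parameter $0$. The resulting law is in the class considered. For $\cQ_\alpha$ this holds because $e+\rho\exp(R^\alpha)=e+1<4$.

\emph{Step 3: the second group.} There are $N$ scenarios. In scenario $k$, write $\theta_k=(0,\beta)$ and $w=L_1/L\le1/2$. The centers $\ell>L_1$ have covariate distribution $G_0$ and follow the model with parameter $(0,\beta')$, where
\[
w\psi'(0)+(1-w)\psi'(\beta_i')=\psi'(\beta_i),\qquad i=1,\dots,d.
\]
In both models the solution satisfies $|\beta_i'|\le1/4$. In the Poisson model the means are at most $1.22$, so that $\E Y^3\le10$.

For $\rho=0$ this choice would give $\nabla M_n(\theta_k)=0$. Hence $|\nabla M_n(\theta_k)|\le C\rho R$. The component $G_0$ and the bounded second moments give $cI\preceq-\nabla^2M_n\preceq CI$ on $\Theta$. Consequently $|\theta_n^*-\theta_k|\le C\rho R=o(m^{-2\delta})$, and Assumption B holds with a constant that does not depend on $k$ or the $\tau^{(\ell)}$.

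Let $T_k$ be the output of the protocol in scenario $k$. For every $m$ there are finitely many choices of $k$ and the $\tau^{(\ell)}$. Apply the requirement $\sqrt n(T-\theta^*_n)=O_P(1)$ to the array formed by the worst choice for each $m$. This shows that the event
\[
\mathcal A_k=\big\{|T_k-\theta_n^*|\le m^{\delta/2}n^{-1/2}\big\}
\]
has probability $1-o(1)$, uniformly over these choices.

\emph{Step 4: what the server does not know.} Run all scenarios together, with the same shared randomness and the same data and words in the first group. Let $\cF$ be generated by the shared randomness, the words of the first group, and the words of the second group and the server's randomness in all scenarios. All $T_k$ are $\cF$-measurable. Given the shared randomness, the pairs formed by $\tau^{(\ell)}$ and the word of center $\ell$ are independent of each other and of the second group. So the $\tau^{(\ell)}$ are independent given $\cF$. The entropy of a prefix-free word is at most $\log2$ times its expected length, and therefore
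\begin{equation}\label{eq:cond}
\Ent(\tau^{(\ell)}|\cF)\ge\Ent(\tau^{(\ell)})-b_\ell\log2 .
\end{equation}
Put $\theta_k'=T_k$ if $|T_k-\theta_k|\le m^{-2\delta}$, and $\theta_k'=\theta_k$ otherwise. Define
\[
\xi_{\ell k}=\frac\rho N\,e_k^tg_{\tau^{(\ell)}}(\theta_k').
\]
By (i) and \eqref{eq:norming}, two different grid points give values of $\xi_{\ell k}$ that differ by at least $m^{2\delta-1/2}/(2N^2)>a$ for some $k$. Thus $\cF$ and the integers $\lfloor\xi_{\ell k}/a\rfloor$, $k\le N$, determine $\tau^{(\ell)}$, and
\[
\sum_{k=1}^N\Ent\big(\lfloor\xi_{\ell k}/a\rfloor\,\big|\,\cF\big)\ge\Ent(\tau^{(\ell)}|\cF).
\]

Suppose that \eqref{eq:low} fails. By \eqref{eq:ent} and \eqref{eq:cond} there is then a $k$ with
\[
\frac1{L_1}\sum_{\ell\le L_1}\Ent\big(\lfloor\xi_{\ell k}/a\rfloor\,\big|\,\cF\big)\ge\delta\log m .
\]
Fix this $k$ and let $q_\ell=\sup_tP(t\le\xi_{\ell k}\le t+a\,|\,\cF)$. Since $|\xi_{\ell k}|\le C\rho R\le1$, the integer $\lfloor\xi_{\ell k}/a\rfloor$ has at most $m$ possible values. It has at most two on an interval of length $a$. Conditioning on whether $\xi_{\ell k}$ falls in an interval that attains $q_\ell$, we obtain
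\[
\Ent\big(\lfloor\xi_{\ell k}/a\rfloor\,\big|\,\cF\big)\le\log4+\E(1-q_\ell)\log m.
\]
The average of the $1-q_\ell$ therefore has expectation at least $\delta/2$. As it lies in $[0,1]$, the $\cF$-measurable event
\[
\mathcal B=\Big\{\sum_{\ell\le L_1}(1-q_\ell)\ge\delta L_1/4\Big\}
\]
has probability at least $\delta/4$.

\emph{Step 5: contradiction.} On $\mathcal A_k$ we have $\theta_k'=T_k$ and $|\nabla M_n(\theta_k')|\le Cm^{\delta/2}n^{-1/2}$. Moreover, $L\,e_k^t\nabla_\beta M_n(\theta_k')$ equals $\sum_{\ell\le L_1}\xi_{\ell k}$ plus an $\cF$-measurable term. So on $\mathcal A_k$ this sum lies in an $\cF$-measurable interval of length
\[
\lambda=CLm^{\delta/2}n^{-1/2}=Cm^{-\delta/2}a\sqrt L .
\]
We bound $P(\mathcal A_k|\cF)$ on $\mathcal B$. If $\lambda\le a$, conditioning on all summands but one gives the bound $\min_\ell q_\ell\le1-\delta/4$. If $\lambda>a$, then \eqref{eq:KR} and $L_1\ge L/3$ give the bound $C\delta^{-1/2}m^{-\delta/2}$, which is also below $1-\delta/4$. In both cases $P(\mathcal A_k)\le1-\delta^2/16$. For large $m$ this contradicts Step 3.
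\end{proof}

In the logistic model, $g_\tau$ is Lipschitz with constant $CR^2N\max_i|\tau_i|$. So (ii) follows from (i) if $s_i=m^{-\delta/2}$. Taking $\delta=1/20$ in the lemma, we conclude that in this model
\begin{equation}\label{eq:short}
\|g_\tau\|\ge m^{-1/40}\max_i|\tau_i|\ \mbox{ for all }\tau\qquad\Longrightarrow\qquad b\log 2\ge\tfrac7{40}N\log m .
\end{equation}

\subsection*{Appendix III.B: Bounded covariates}

We use the following elementary fact, which follows by expansion in Chebyshev polynomials.
\begin{quote}
(P) For a polynomial of degree at most $k\ge1$, the largest absolute coefficient and the supremum norm on a fixed ball or interval differ by a factor at most $C^k$. The constant depends only on that set.
\end{quote}
Let $2\le|\nu|\le k$. By (P), the coefficient of $x^\nu$ is a functional of norm at most $C^k$ on the polynomials of degree at most $3k$, equipped with the supremum norm on the unit ball. The Hahn--Banach and Riesz theorems give a signed measure $\bar\mu_\nu$ on this ball with
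\[
\int x^{\nu'}d\bar\mu_\nu=1\{\nu'=\nu\}\quad\mbox{for }|\nu'|\le3k,
\]
and with total variation $\omega_\nu\in[1,C^k]$. Put $\mu_\nu=\bar\mu_\nu/\omega_\nu$. Its total mass and first moments vanish. Writing $\psi(\eta)=\sum_i\psi_i\eta^i$, we find for $|\beta|\le1$ that
\begin{equation}\label{eq:poly}
g_\tau(0,\beta)=-\nabla_\beta\sum_\nu\tau_\nu\Big\{\frac{\psi_{|\nu|}\,|\nu|!}{\nu!\,\omega_\nu}\,\beta^\nu+\sum_{i>3k}\psi_i\int(\beta^tx)^i\,\mu_\nu(dx)\Big\}.
\end{equation}

\medskip\noindent{\bf Logistic regression, $\alpha=\infty$.} We use only the $\nu$ of even degree, so that $N$ has order $k^d$. The product formula for the hyperbolic cosine gives
\begin{equation}\label{eq:cosh}
\psi(\eta)=\log2+\frac\eta2+\sum_{l=1,3,5,\dots}\log\Big(1+\frac{\eta^2}{l^2\pi^2}\Big).
\end{equation}
Hence $|\psi_i|\le1$ for all $i$, and $|\psi_i|\ge(2/i)\pi^{-i}$ for even $i\ge2$.

Let $r_0\le1/10$. By (P) and rescaling, the polynomial part of \eqref{eq:poly} has supremum at least $(r_0/C_1)^k\max|\tau_\nu|$ on $|\beta|\le r_0$, where $C_1$ depends only on $d$. On this ball the remainder is at most
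\[
N\max|\tau_\nu|\sum_{i>3k}i\,r_0^{i-1}\le2N(2r_0)^{3k}\max|\tau_\nu|.
\]
Fix $r_0$ with $(2r_0)^3\le r_0/(2C_1)$. For large $k$ we get $\|g_\tau\|\ge\frac12(r_0/C_1)^k\max|\tau_\nu|$. For $k=\lfloor c\log m\rfloor$ with $c$ small, \eqref{eq:short} applies. This proves the lower bound in Theorem \ref{th:opt}(a) for $\alpha=\infty$.

\medskip\noindent{\bf Poisson regression.} Let $k$ be the largest integer with $k!\le\sqrt m$, and use all $\nu$ with $2\le|\nu|\le k$. By Stirling's formula,
\[
k\sim\frac{\log m}{2\log\log m},\qquad N\sim\frac{k^d}{d!},\qquad C^k=m^{o(1)},\qquad(3k)!=m^{3/2+o(1)} .
\]
Put $[\tau]=\max_\nu|\tau_\nu|/|\nu|!$, which is at least $m^{-1/2}\max|\tau_\nu|$. Now $\psi_i=1/i!$. On $|\beta|\le1$, the remainder in \eqref{eq:poly} and its first derivatives are therefore at most $m^{-1+o(1)}[\tau]$. The largest coefficient of the polynomial part is $m^{o(1)}[\tau]$. Since the first moments of $\mu_\nu$ vanish, $g_\tau(\vartheta_0,\beta)=e^{\vartheta_0}g_\tau(0,\beta)$.

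By (P), it follows that $\|g_\tau\|\ge m^{-o(1)}[\tau]$ and that the Lipschitz constant in (ii) is at most $m^{o(1)}[\tau]$, uniformly in $\tau$. So for every fixed $\delta$, Lemma \ref{le:red} applies with $s_\nu=m^{-\delta}/|\nu|!$.

The geometric mean $(i!)^{1/i}$ increases in $i$, so $\log(|\nu|!)\le(|\nu|/k)\log\sqrt m$. The average of $|\nu|/k$ over our multi-indices tends to $d/(d+1)$. Hence
\[
b\log2\ge N\log m\,\Big\{\frac1{2(d+1)}-7\delta-o(1)\Big\}.
\]
Inserting the expressions for $N$ and $k$ and letting $\delta\downarrow0$ gives $\liminf b/b^*(m)\ge1$. This completes the proof of Theorem \ref{th:opt}(b).

\subsection*{Appendix III.C: Unbounded covariates}

Let the model be logistic, $d\ge2$, $\alpha<\infty$ and $\delta=1/20$. Let $k=\lfloor c_0\log m\rfloor$ and $\epsilon\in(0,1)$, where $\epsilon$ and then $c_0$ are chosen below. We construct order $k^dR^{d-1}$ measures for which \eqref{eq:short} applies. Note that $R\to\infty$, and that $R$ is bounded by a power of $k$.

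\medskip\noindent{\bf The measures.} By \eqref{eq:cosh},
\[
\beta^tg_\tau(0,\beta)=-\sum_i\tau_i\int\chi(\beta^tx)\,\mu_i(dx),\qquad
\chi(z)=\frac z2\tanh\frac z2=\sum_{l=1,3,\dots}\frac{2z^2}{z^2+l^2\pi^2}.
\]
Let $\sigma$ be the uniform probability measure on the unit sphere. Let $\mathcal Y$ run through an $L^2(\sigma)$-orthonormal basis of the real spherical harmonics of even degree $j$, for all such $j\in[\epsilon Rk,2\epsilon Rk]$. Let $w$ run through the odd integers in $[k,2k]$. The harmonics of degree $j$ span a space of dimension of order $j^{d-2}$. So the number $N$ of pairs $(\mathcal Y,w)$ satisfies
\begin{equation}\label{eq:N}
N\asymp k(Rk)^{d-1}\asymp(\log m)^{d+(d-1)/\alpha}.
\end{equation}
For large $m$ we have $w\ge3$ and $j>2w+d$. In polar coordinates $x=su$ define
\[
\bar\mu_{\mathcal Y,w}(dx)=\mathcal Y(u)\,s^{-w-1}1\{\epsilon^2R\le s\le R\}\,ds\,\sigma(du).
\]
This measure has total mass $0$ and total variation $\omega_{\mathcal Y,w}\le(\epsilon^2R)^{-w}$. We take $\mu_{\mathcal Y,w}=\bar\mu_{\mathcal Y,w}/\omega_{\mathcal Y,w}$.

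The Funk--Hecke formula \cite[Chapter 2]{AH} states that, for continuous $h$ and a unit vector $v$,
\[
\int h(v^tu)\mathcal Y(u)\,\sigma(du)=\lambda_j[h]\,\mathcal Y(v),\qquad
\lambda_j[h]=c_d\int_{-1}^1h(y)\mathcal P_j(y)(1-y^2)^{(d-3)/2}dy .
\]
Here $c_d$ normalizes the weight to a probability density, and $\mathcal P_j$ is the orthogonal polynomial of degree $j$ for this weight with $\mathcal P_j(1)=1$. It satisfies $|\mathcal P_j|\le1$ on $[-1,1]$, and $\lambda_j$ annihilates polynomials of degree less than $j$. With $\Phi_j(z)=\lambda_j[y\mapsto\chi(zy)]$ we obtain, for $\beta=tv$ and $t>0$,
\begin{equation}\label{eq:FH}
\int\chi(\beta^tx)\,\bar\mu_{\mathcal Y,w}(dx)=\mathcal Y(v)\,t^w\int_{t\epsilon^2R}^{tR}\Phi_j(z)z^{-w-1}dz .
\end{equation}
We show that for $t\in[1/20,1/10]$ the last integral is very close to $I_{j,w}=\int_0^\infty\Phi_j(z)z^{-w-1}dz$.

\medskip\noindent{\bf The complete integral.} Subtracting from $\chi$ its Taylor polynomial of degree $w-1$ does not change $\Phi_j$. Up to one overall sign, the remainder is
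\[
2\sum_{l=1,3,\dots}\frac{(z/l\pi)^{w+1}}{1+(z/l\pi)^2}\ \ge0 .
\]
Replace $z$ by $zy$ and integrate against $z^{-w-1}dz$ over $(0,\infty)$. The result is $\pi|y|^w\sum_l(l\pi)^{-w}$. By Fubini's theorem, $I_{j,w}$ converges absolutely and
\[
|I_{j,w}|\ge\pi^{1-w}\,\big|\lambda_j[\,|y|^w]\big| .
\]
Rodrigues' formula \cite[Chapter 2]{AH} reads
\[
\mathcal P_j(y)(1-y^2)^{(d-3)/2}=\Big(-\frac12\Big)^j\frac{\Gamma(\frac{d-1}2)}{\Gamma(j+\frac{d-1}2)}\,\frac{d^j}{dy^j}(1-y^2)^{j+(d-3)/2}.
\]
Integrate by parts $w+1$ times. The boundary terms vanish. Since $w$ is odd, the derivative of order $w+1$ of $|y|^w$ is a point mass $2\,w!$ at $0$. With $2i=j-w-1$, the derivative of order $2i$ of $(1-y^2)^{j+(d-3)/2}$ at $0$ has absolute value $(2i)!\binom{j+(d-3)/2}{i}$. Using $(2i)!/i!=4^i\Gamma(i+\frac12)/\sqrt\pi$, we find
\[
\big|\lambda_j[\,|y|^w]\big|=c_d'\,\frac{w!}{2^w}\,\frac{\Gamma(\frac{j-w}2)}{\Gamma(\frac{j+w+d}2)}\ \ge\ c_d'\,\frac{w!}{2^w}\,j^{-w-d/2},
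\]
where $c_d'>0$ depends only on $d$. The inequality uses $\Gamma(x+h)\le(x+h)^h\Gamma(x)$. Since $w!\ge(w/e)^w$, $w/j\ge1/(2\epsilon R)$ and $4\pi e<35$,
\begin{equation}\label{eq:I}
|I_{j,w}|\ge c\,j^{-d/2}(35\epsilon R)^{-w}.
\end{equation}

\medskip\noindent{\bf The two tails.} From $|\Phi_j(z)|\le z/2$ we get
\[
\int_{R/20}^\infty|\Phi_j(z)|z^{-w-1}dz\le R\,(20/R)^w .
\]
For small $z$ we use Bernstein's theorem \cite[Theorem 8.2]{Trefethen}. A function that is holomorphic and bounded by $M$ in the Bernstein ellipse with parameter $\varrho$ is approximated on $[-1,1]$, within $2M\varrho^{-(j-1)}/(\varrho-1)$, by a polynomial of degree $j-1$. Take $\varrho=1+1/z$. In this ellipse $|\mathrm{Im}(zy)|\le1$ and $|zy|\le1+z$, so $|\chi(zy)|\le C(1+z)$. Hence
\[
|\Phi_j(z)|\le Cz(1+z)(1+1/z)^{-(j-1)} .
\]
Moreover,
\[
(1+1/z)^{j-1}\ge\binom{j-1}{2w}z^{-2w}\ge\Big(\frac{j-1}{2wz}\Big)^{2w}\ge\Big(\frac{\epsilon R}{8z}\Big)^{2w}.
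\]
It follows that
\[
\int_0^{\epsilon^2R/10}|\Phi_j(z)|z^{-w-1}dz\le CR^2\Big(\frac8{\epsilon R}\Big)^{2w}\Big(\frac{\epsilon^2R}{10}\Big)^w\le CR^2(20/R)^w .
\]

\medskip\noindent{\bf Conclusion.} Let $700\epsilon<1$. By \eqref{eq:FH}, \eqref{eq:I} and the two tail bounds, for $\beta=tv$ with $t\in[1/20,1/10]$,
\[
\int\chi(\beta^tx)\,\mu_{\mathcal Y,w}(dx)=A_{\mathcal Y,w}\,\mathcal Y(v)\,t^w\{1+\kappa_{j,w}(t)\},
\]
where $A_{\mathcal Y,w}=I_{j,w}/\omega_{\mathcal Y,w}$ and
\[
|A_{\mathcal Y,w}|\ge c\,j^{-d/2}(\epsilon/35)^{2k},\qquad|\kappa_{j,w}(t)|\le CR^2j^{d/2}(700\epsilon)^k .
\]
Multiply $\beta^tg_\tau(0,\beta)$ by $\mathcal Y(v)$ and integrate over $v$. By orthonormality, for every $\mathcal Y$ and every $t\in[1/20,1/10]$,
\[
\Big|\sum_w\tau_{\mathcal Y,w}A_{\mathcal Y,w}\,t^w\{1+\kappa_{j,w}(t)\}\Big|\le\|g_\tau\| .
\]
By (P) there is an absolute constant $C_0\ge1$ such that every polynomial of degree at most $2k$ has, on this interval, a supremum of at least $C_0^{-k}$ times its largest coefficient. Choose $\epsilon=1/(1400C_0)$. As $R$ and $j$ are bounded by powers of $k$, we then have $\sum_w|\kappa_{j,w}(t)|\le\frac12C_0^{-k}$ for large $m$. Therefore
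\[
\|g_\tau\|\ge\tfrac12C_0^{-k}\max_{\mathcal Y,w}|\tau_{\mathcal Y,w}A_{\mathcal Y,w}|\ge C_2^{-k}\max_{\mathcal Y,w}|\tau_{\mathcal Y,w}|
\]
for large $m$, with the absolute constant $C_2=2C_0(35/\epsilon)^2$. Finally take $c_0=1/(40\log C_2)$. Then \eqref{eq:short} applies, and \eqref{eq:N} gives
\[
b\ge c\,(\log m)^{d+1+(d-1)/\alpha}.
\]
This completes the proof of Theorem \ref{th:opt}. \qed

\end{document}
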